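# Exact Borel summation of information field theory for continuous signals and instanton-free Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information field theory (IFT) expands posterior averages over fields in Feynman diagrams. We give conditions under which these diagrams determine the averages exactly, in the continuum and at strong non-linearity. The prior may be any Gaussian field with continuous samples on a compact domain. The interaction must be analytic for fields with small imaginary part, and must obey growth bounds and a lower bound on its Hessian. The Hamiltonian must have a unique, non-degenerate global minimum. We prove that every loop order is then finite, and that the Borel transform is regular on the positive axis below the smallest action of a real instanton. If the gradient of the Hamiltonian stays away from zero outside neighbourhoods of the minimum, the Borel sum equals the path integral at every coupling. Two applications are worked out. 1) For a finite galaxy survey of a log-normal density, the optimal map is a ratio of two Borel sums at every bias. Explicit weighted sums of diagrams approximate it, with an error bound independent of the pixelisation. 2) Local polynomial interactions, including $f_\mathrm{nl}$-theory with a local response, are exactly summable if the minimum is non-degenerate and is the only stationary point. Our constants depend on the survey size, and fields of unbounded variance are not covered.

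## I. Introduction

### A. Motivation

Enßlin, Frommert and Kitaura [1] proposed to read Feynman diagrams as algorithms for optimal signal reconstruction. Two questions about this proposal remained unanswered in their work.

The first is normalisability. They showed that a simple loop is finite for a signal of bounded variance, and left a general proof open.

The second is whether the diagrams lead to the optimal map when the non-linearity is strong. For galaxies drawn from the density $\kappa e^{bs}$, their first corrections already overshoot at $b\approx1$. At $b=2.5$ they turned to the classical solution and to a Gaussian renormalization flow, and found numerically that neither is optimal.

Finite diagrams alone would not settle the second question, since an asymptotic series is blind to exponentially small terms. The usual way to exclude such terms is to make the coupling complex. Here this meets an obstacle. For complex $b$, the factor $\exp(-\kappa e^{bs})$ grows doubly exponentially along the real fields. If the phase is moved into the prior covariance instead, the prior acquires infinite total variation in the continuum.

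We construct an integration contour that avoids both divergences. It shows that, for a continuous signal and a finite survey, the diagrams of the log-normal model contain its exact posterior mean at every bias. The same contour yields a general theorem on Gaussian path integrals.

### B. Overview of the work

Sec. II fixes the assumptions, and Sec. III states the summability theorem. Sec. IV proves it and ends with an explicit summation recipe. Sec. V treats galaxy surveys, and Sec. VI treats polynomial interactions. Sec. VII lists what remains open. The Gaussian estimates are collected in the Appendix.

### C. Previous works

#### 1. Information field theory

The Gaussian flow equations of [1] were rederived from a minimal Gibbs free energy in [2]. They remain approximations. Convergent deterministic approximations of high-dimensional Gaussian integrals are available under smallness conditions on the interactions [3].

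#### 2. Expansions of Gaussian path integrals

Asymptotic loop expansions on Wiener space go back to Schilder [4] and were extended in [5, 6]. For oscillatory integrals on Hilbert space, Albeverio and Høegh-Krohn [7] developed the stationary phase method. Rezende [8] proved Borel summability for potentials that are Fourier transforms of measures, under a smallness condition. His is the closest general result known to us.

For polynomial interactions, Borel summability in the coupling is classical [9, 10]. Those works reach infinite volume or unbounded variance, which we do not.

#### 3. Instantons and Borel singularities

The expectation that Borel singularities come from instantons goes back to Lipatov [11] and 't Hooft [12]. In finite dimension it rests on the theory of steepest descent cycles [13, 14]. Serone, Spada and Villadoro [15] applied that theory formally to path integrals and argued that a single real saddle implies exact Borel summability. Theorem 1 proves such a criterion in infinite dimension, with no smallness condition. We know of no earlier proof of it, or of Borel summability for the log-normal model in the continuum.

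#### 4. Tools

Separating small from large fields is standard in constructive field theory. Shifting finitely many variables along the gradient is standard in analytic microlocal analysis [16]. We also use Gaussian isoperimetry [17, 18] and the Borel inversion argument of Nevanlinna and Sokal [19]. The new ingredient is the contour of Sec. IV B, together with its dimension-free bounds.

## II. Concepts

### A. Signal spaces

The prior is a centred Gaussian measure with covariance $S$ on a real separable Banach space $(\mathcal X,\|\cdot\|)$. The main example is $\mathcal X=C(\Omega)$, with $\Omega$ compact and the supremum norm.

The Cameron–Martin space $\mathcal H$ has scalar product $s\cdot s'=s^\dagger S^{-1}s'$ and norm $|s|$. Gradients and distances refer to this scalar product. We may assume that $\mathcal H$ is dense in $\mathcal X$.

We use the following standard facts [18]. The embedding of $\mathcal H$ is compact, and $\|s\|\le\sigma|s|$ for some $\sigma>0$. For an orthonormal basis $(e_i)$ and independent standard normal $\xi_i$, the series $\xi=\sum_i\xi_ie_i$ converges almost surely and in mean to a sample of the prior. Hence

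$$\varepsilon_r:=\mathbb E\Big\|\sum_{i>r}\xi_ie_i\Big\|\longrightarrow0 . \tag{1}$$

By Jensen's inequality, any sub-sum of this tail has mean norm at most $\varepsilon_r$. Likewise, all exponential moments of the norms of partial sums are bounded by those of $\|\xi\|$, which are finite.

Complex fields carry the norm $\|s+is'\|=\sup_\vartheta\|s\cos\vartheta+s'\sin\vartheta\|$. The *tube* of width $\delta$ is the set $\{\|\operatorname{Im}s\|<\delta\}$.

### B. Hamiltonians and observables

Let $V_0$ be the negative log-likelihood, and let $s_\mathrm{cl}$ minimise $\frac12|s|^2+V_0(s)$. We shift the origin to $s_\mathrm{cl}$ and put

$$V(s)=V_0(s_\mathrm{cl}+s)-V_0(s_\mathrm{cl})-V_0'(s_\mathrm{cl})[s],\qquad H(s)=\tfrac12\,s\cdot s+V(s). \tag{2}$$

For an observable $F$ and a temperature $T>0$, define

$$Z_F(T)=\mathbb E\Big[F(\sqrt T\xi)\,e^{-V(\sqrt T\xi)/T}\Big]. \tag{3}$$

By the Cameron–Martin formula, $Z_F(1)/Z_1(1)$ is the posterior mean of $F(s-s_\mathrm{cl})$.

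We call $(V,F)$ *admissible*, with constants $\delta,L,c>0$, if the following conditions hold.

* **(A1)** $V$ and $F$ are holomorphic on the tube of width $\delta$, and $|V(s)|+|F(s)|\le e^{L(1+\|s\|)}$ there. On real fields, $V$ is real and $V(s)\ge-L(1+\|s\|)$.
* **(A2)** $\operatorname{Re}V''(s)[y,y]\ge-L\|y\|^2$ for all $s$ in the tube and all real $y$.
* **(A3)** $H(0)=0$, and $H(s)\ge c|s|^2$ on $\mathcal H$.

Neither locality nor convexity is required, and $L$ may be large.

Given (A1), condition (A3) holds for some $c$ exactly when $H(0)=0$ and the origin is the unique global minimum and is non-degenerate. To see the less obvious direction, use Taylor's formula near zero and (A1) for large $|s|$. A bounded sequence with $H(s_j)\to0$ has a subsequence converging in $\mathcal X$ to a minimiser, hence to zero. Then $V(s_j)\to0$, so $|s_j|\to0$.

### C. Instantons

An *instanton* is a non-zero $s\in\mathcal H$ with $\nabla H(s)=0$. Let $t_*$ be the infimum of $H$ over all instantons, with $t_*=\infty$ if there are none. Under (A1)–(A3) we have $t_*>0$. Consider the condition

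* **(A4)** $|\nabla H(s)|\ge c\min(|s|,1)$ whenever $H(s)<t_0$.

It holds for every finite $t_0<t_*$, after decreasing $c$. Near zero it follows from non-degeneracy. If it failed elsewhere, there would be a bounded sequence, staying away from zero, with $s_j+\nabla V(s_j)\to0$. A subsequence converges in $\mathcal X$. Then $\nabla V(s_j)$, and with it $s_j$, converges in $\mathcal H$. The limit is an instanton with $H\le t_0$, a contradiction.

We call $H$ *instanton-free* if (A4) holds with $t_0=\infty$. This also excludes stationary points at infinity. It is automatic for convex $V$, since then $|\nabla H(s)|\ge|s|$.

## III. Basic formalism

### A. Loop expansion

Since $V(0)=0$ and $V'(0)=0$, the function

$$f_\xi(\zeta)=F(\zeta\xi)\exp\big(-\zeta^{-2}V(\zeta\xi)\big)=\sum_{j\ge0}f_j(\xi)\,\zeta^j \tag{4}$$

is holomorphic near $\zeta=0$. The odd coefficients are odd in $\xi$. The loop series and its Borel transform are

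$$\sum_{k\ge0}z_kT^k,\qquad z_k=\mathbb E f_{2k}(\xi),\qquad B(t)=\sum_{k\ge0}\frac{z_k}{k!}\,t^k. \tag{5}$$

Each $f_j$ is a polynomial times $\exp(-\frac12V''(0)[\xi,\xi])$. By Wick's theorem, $z_k$ is therefore the Gaussian normalisation factor times the sum of all diagrams of order $T^k$, connected or not. These have propagator $D=(S^{-1}+V''(0))^{-1}$, interaction vertices $-V^{(j)}(0)$ with $j\ge3$, and one vertex from $F$.

### B. Summability theorem

**Theorem 1.** *Let $(V,F)$ be admissible.*

*(a) Every $z_k$ is finite, and $|z_k|\le CA^kk!$.*

*(b) $B$ continues analytically to a complex neighbourhood of $[0,t_*)$. For every $t\in(0,t_*)$,*

$$Z_F(T)=\frac1T\int_0^te^{-\tau/T}B(\tau)\,d\tau+O(e^{-t/T})\qquad(T\to0).$$

*(c) Suppose that $H$ is instanton-free. Then $B$ is analytic within distance $1/(2A)$ of $[0,\infty)$. There it satisfies $|B(t)|\le C_\epsilon e^{\epsilon|t|}$ for every $\epsilon>0$, and*

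$$Z_F(T)=\frac1T\int_0^\infty e^{-t/T}B(t)\,dt\qquad\text{for every }T>0. \tag{6}$$

*The constants $A$, $C$ and $C_\epsilon$ depend only on the prior, on $\delta,L,c$, and on $\epsilon$ where indicated.*

The threshold $t_*$ cannot be improved in general. Take one pixel, $F=1$ and $H'(s)=s(1-s)^2$, so that $t_*=1/12$. On $[0,t_*)$, $B$ is proportional to the convolution of $t^{-1/2}$ with the density of states. That density diverges like $|t-t_*|^{-2/3}$, so $B$ diverges at $t_*$.

## IV. Interacting information fields at complex temperature

Write $\beta=1/T$ and

$$R_n(\beta)=Z_F(1/\beta)-\sum_{k<n}z_k\beta^{-k}.$$

The main step is the following estimate.

**Proposition 2.** *Assume (A1)–(A3), and (A4) for a finite $t_0$. Then Theorem 1(a) holds, and $Z_F(1/\beta)$ extends holomorphically to $\operatorname{Re}\beta>0$. For $\operatorname{Re}\beta\ge2\epsilon>0$ and all $n\ge0$,*

$$|R_n(\beta)|\le C_\epsilon\Big(A^nn!\,|\beta|^{-n}+|\beta|^{r/2}e^{-t_0(\operatorname{Re}\beta-\epsilon)}\Big). \tag{7}$$

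*The constants, including the integer $r$, have the same dependence as in Theorem 1. In particular, they do not depend on $t_0$.*

### A. Separation of scales

By Cauchy's estimates, the first three derivatives of $V$ are bounded by $e^{C(1+\|s\|)}$ for $\|\operatorname{Im}s\|\le\delta/2$. Also $H''(0)\ge2c$. We can therefore fix $\rho\le\delta/4$ such that

$$\operatorname{Re}H''(s)[y,y]\ge c|y|^2\qquad(\|s\|\le2\rho,\ y\in\mathcal H). \tag{8}$$

There is a constant $\Lambda\ge L$ such that, for orthogonal $v,y\in\mathcal H$,

$$\tfrac12\operatorname{Re}H''(s)[v+y,v+y]\ge\tfrac12|y|^2-\Lambda\|y\|^2+\begin{cases}\frac c4|v|^2&\text{if }\|s\|\le2\rho,\\-L\sigma^2|v|^2&\text{on the whole tube.}\end{cases} \tag{9}$$

The second case follows from (A2). For the first, apply (8) to $v$, and bound the mixed term by $C|v|\|y\|\le\frac c4|v|^2+C'\|y\|^2$.

Put $\sigma_1=(512\Lambda)^{-1/2}$, and choose $r\ge1$ with $2\varepsilon_r\le\sigma_1$. We first restrict $H$ to the $m$-dimensional space $\mathcal E\oplus\mathcal W$, where

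$$\mathcal E=\operatorname{span}(e_1,\dots,e_r),\qquad\mathcal W=\operatorname{span}(e_{r+1},\dots,e_m).$$

Lemma 7(a) in the Appendix gives $\|w\|\le\sigma_1|w|$ on $\mathcal W$. By (A2), the restriction of $H''(s)$ to $\mathcal W$ is thus at least $\frac12$ at every real $s$.

The truncation changes $\nabla H(p)$ by at most $2\varepsilon_m\|V'(p)\|$, and $V'$ is bounded on $\{H<t_0\}$. So for all large $m$, the truncated gradient satisfies

$$|\nabla H(p)|\ge\tfrac c2\min(\rho/\sigma,1)\qquad\text{if }\|p\|>\rho\text{ and }H(p)<t_0. \tag{10}$$

If $\mathcal H$ is finite-dimensional, take $m=\dim\mathcal H$. Except in Sec. IV D, no constant below depends on $m$.

### B. The contour

The contour rotates the field until it reaches the boundary of a fixed ball. The excess is then treated as an external force, and the real part of the field follows the classical response to this force.

Set $\eta=\rho/(2\sigma)$, $\theta=1/(4L\sigma^2)$, and

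$$U=\{u\in\mathcal E:|u|\le\eta\},\qquad Q=\{y\in\mathcal W:\|y\|\le\rho/2\}.$$

Let $\Pi_U$ and $\Pi_Q$ be the nearest-point projections for the norm $|\cdot|$. Given $(u,\xi)\in\mathcal E\times\mathcal W$, define the following quantities in turn.

1. Put $y=\Pi_Q\xi$, $\lambda=\frac12(\xi-y)$ and $a=u-\Pi_Uu$.
2. Let $p$ be the unique point of $a+\mathcal W$ with $\nabla_{\mathcal W}H(p)=\lambda$. It exists and depends smoothly on $(a,\lambda)$, by strong convexity along $\mathcal W$.
3. Put $g=\nabla_{\mathcal E}H(p)$ and $\chi=\min\{1,(2-2\|p\|/\rho)_+\}$.
4. Put $v=\Pi_U(\chi\,\Pi_Uu+\theta g)$.

For $\operatorname{Re}\beta>0$, let $z=e^{-\frac i2\arg\beta}$. The contour is the locally Lipschitz map

$$s_z(u,\xi)=p+z\,(v+y). \tag{11}$$

It stays in the tube, because $\|v+y\|\le\rho$. On the *core* $U\times Q$ we have $p=g=0$, so that $s_z=z(u+\xi)$.

### C. Hamiltonian and Jacobian on the contour

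**Lemma 3.** *We have*

$$\operatorname{Re}\big(\beta H(s_z)\big)\ge H(p)\operatorname{Re}\beta+|\beta|\Big(\tfrac12|y|^2+\tfrac12\lambda\cdot y-\Lambda\|y\|^2+\Gamma\Big), \tag{12}$$

*where $\Gamma\ge-L\rho^2/4$ everywhere. If $\xi\in Q$ and $u\notin U$, then $\Gamma\ge0$. If in addition $H(p)<t_0$, then $\Gamma\ge c_1$ for a constant $c_1>0$.*

*Proof.* Taylor's formula gives

$$H(s_z)=H(p)+z(g\cdot v+\lambda\cdot y)+z^2\int_0^1(1-\tau)H''\big(p+\tau z(v+y)\big)[v+y,v+y]\,d\tau .$$

Here $\beta z^2=|\beta|$, and $\frac12|\beta|\le\operatorname{Re}(\beta z)\le|\beta|$. Also $\lambda\cdot y\ge0$, since $\lambda$ is an outer normal of $Q$ at $y$ and $0\in Q$.

Suppose first that $\|p\|>\rho$. Then $\chi=0$ and $v=\Pi_U(\theta g)$, so $|v|^2\le\theta\,g\cdot v$. The second case of (9) allows us to take

$$\Gamma=\tfrac14\,g\cdot v=\tfrac14\min(\theta|g|^2,\eta|g|)\ge0 .$$

If $\xi\in Q$, then $\lambda=0$ and $g=\nabla H(p)$. For $H(p)<t_0$, Eq. (10) now bounds $\Gamma$ below by a positive constant.

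Suppose next that $\|p\|\le\rho$. The first case of (9) allows us to take

$$\Gamma=\min\big(g\cdot v,\tfrac12g\cdot v\big)+\tfrac c4|v|^2 .$$

The vector $v$ is a multiple of $\chi\Pi_Uu+\theta g$ by a factor in $(0,1]$. Hence $g\cdot v\ge-\eta^2/(4\theta)=-L\rho^2/4$.

Now let also $\xi\in Q$ and $u\notin U$. By (8),

$$g\cdot a=\nabla H(p)\cdot p\ge c|p|^2,$$

and therefore $|g|\ge c|p|$. Since $\Pi_Uu=\eta a/|a|$, we get $g\cdot\Pi_Uu\ge0$. It follows that $g\cdot v\ge0$ and

$$|v|\ge\min\{\eta,\max(\chi\eta,\theta|g|)\}.$$

Either $\chi=1$, or $\|p\|>\rho/2$ and so $|g|\ge c\eta$. In both cases $|v|\ge\eta\min(1,\theta c)$, which bounds $\Gamma$ below. ∎

**Lemma 4.** *Almost everywhere, $|\det Ds_z|\le e^{C(1+\|p\|)}$.*

*Proof.* The projection $\Pi_Q$ is the 1-Lipschitz gradient of a convex function. So almost everywhere its derivative $P$ is symmetric, with $0\le P\le1$. Let $G=\frac12(H''(p)|_{\mathcal W})^{-1}$. Then $e^{-C(1+\|p\|)}\le G\le1$, and the block of $Ds_z$ from $\mathcal W$ to $\mathcal W$ is

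$$M=G(1-P)+zP .$$

Work in an orthonormal eigenbasis of $P$, with eigenvalues $P_i$. Multilinearity in the columns gives

$$\det M=\sum_I\det G_{II}\prod_{i\in I}(1-P_i)\prod_{i\notin I}zP_i .$$

All principal minors $\det G_{II}$ lie in $[0,1]$. Thus $|\det M|\le1$.

For a complex vector $w$, take the Hermitian product of $Mw$ with $(1-P)w$ and use $\operatorname{Re}z>0$. This gives

$$|(1-P)w|\le\|G^{-1}\|_{\rm op}\,|Mw| .$$

Moreover $|Pw|\le|Mw|+|(1-P)w|$. Hence $\|M^{-1}\|_{\rm op}\le e^{C(1+\|p\|)}$.

The other three blocks of $Ds_z$ have norm at most $e^{C(1+\|p\|)}$, by the chain rule and the bound on $V''$. The Schur complement of $M$ is an $r\times r$ matrix with a bound of the same form. The lemma follows. ∎

### D. Analytic continuation

Define

$$\mathcal Z_m(\beta)=\Big(\frac\beta{2\pi}\Big)^{m/2}\int F(s_z)\,e^{-\beta H(s_z)}\det Ds_z\;du\,d\xi . \tag{13}$$

**Lemma 5.** *$\mathcal Z_m$ is holomorphic for $\operatorname{Re}\beta>0$. For $\beta>0$ it equals (3) at $T=1/\beta$, with the prior truncated to its first $m$ modes.*

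*Proof.* Write $x=(u,\xi)$. Since $\lambda=\nabla_{\mathcal W}H(p)$ and $Q$ is bounded, we have $|x|\le e^{C(1+|p|)}$. By (12) and (A3),

$$|F(s_z)e^{-\beta H(s_z)}|\le C\exp\big(C|p|-c|p|^2\operatorname{Re}\beta\big).$$

So the integrand decays faster than every power of $|x|$, locally uniformly in $\beta$. The same holds if $\det Ds_z$ is replaced by any minor of $Ds_z$.

Insert a smooth cutoff $\varphi(x/R)$, equal to one near the origin, and treat $\beta$ and $z$ as independent variables. The truncated integral is holomorphic in both. For any holomorphic $f$,

$$\partial_z\big[f(s_z)\det Ds_z\big]=\sum_{i=1}^m\partial_{x_i}\big[f(s_z)\,\Delta_i\big],$$

where $\Delta_i$ is the determinant of $Ds_z$ with its $i$-th column replaced by $v+y$. This identity expresses that a holomorphic $m$-form is closed. For Lipschitz maps it holds in the sense of distributions, by mollification.

After integration by parts, the $z$-derivative of the truncated integral involves only $\nabla\varphi$. At $z=z(\beta)$ it therefore tends to zero as $R\to\infty$, locally uniformly in $\beta$. Hence $\partial\mathcal Z_m/\partial\bar\beta=0$.

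For $\beta>0$ we have $z=1$. The map $s_1$ differs from $p$ by a bounded map, and $(a,2\lambda)$ differs from $x$ by a bounded map. The map $(a,\lambda)\mapsto p$ is an orientation-preserving diffeomorphism. So $s_1$ is proper and has degree one. The change of variables formula turns (13) into $(\beta/2\pi)^{m/2}\int Fe^{-\beta H}ds$. ∎

### E. Large fields

Let $\operatorname{Re}\beta\ge2\epsilon$. By (A1), (A3), Lemma 4 and $|p|\ge|a|$,

$$|F(s_z)\det Ds_z|\,e^{-\epsilon H(p)}\le C_\epsilon e^{-\epsilon c|a|^2/2}.$$

The right side has a bounded integral over $u\in\mathcal E$. The $\mathcal E$-integration, with its normalisation, thus costs at most $C_\epsilon|\beta|^{r/2}$. The complement of the core consists of two regions.

**The region $\xi\in Q$, $u\notin U$.** Here $y=\xi$ and $\lambda=0$. After rescaling, the $\xi$-integral is at most $\mathbb Ee^{\Lambda\|\xi_{\mathcal W}\|^2}$, which is bounded by Lemma 7(b). We distinguish $H(p)<t_0$ from $H(p)\ge t_0$. By Lemma 3, the region contributes at most

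$$C_\epsilon|\beta|^{r/2}\Big(e^{-c_1|\beta|}+e^{-t_0(\operatorname{Re}\beta-\epsilon)}\Big). \tag{14}$$

**The region $\xi\notin Q$.** Put $w=\xi-y$. The point $y$ maximises $w\cdot y'$ over $y'\in Q$. For every $q\in Q/4$ we therefore have

$$\tfrac12|\xi|^2-\tfrac12|y|^2-\tfrac12\lambda\cdot y=\xi\cdot w-\tfrac12|w|^2-\tfrac14\,w\cdot y\le(\xi-q)\cdot w-\tfrac12|w|^2\le\tfrac12|\xi-q|^2 .$$

Minimise over $q$ and rescale. The normalised $\xi$-integral of $\exp[-\frac12|\beta|(|y|^2+\lambda\cdot y)]$ is then at most the quantity $J(R)$ of Lemma 7, with $R=\rho|\beta|^{1/2}/8$. Parts (c) and (d) of that lemma, with our choice of $\sigma_1$, give

$$J(R)\le C_\epsilon e^{-\Lambda\rho^2|\beta|}.$$

The remaining terms of (12) satisfy $-\Lambda\|y\|^2+\Gamma\ge-\Lambda\rho^2/2$. This region thus contributes at most

$$C_\epsilon|\beta|^{r/2}e^{-\Lambda\rho^2|\beta|/2}. \tag{15}$$

### F. Small fields and normalisability

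Let $X=X_{\mathcal E}+X_{\mathcal W}$ be standard normal, and put

$$\nu(X)=\max\big(|X_{\mathcal E}|/\eta,\;2\|X_{\mathcal W}\|/\rho\big),\qquad\zeta=\beta^{-1/2}.$$

The core contributes exactly $\mathbb E[\mathbf 1_{|\zeta|\nu\le1}\,f_X(\zeta)]$ to (13).

Note that $\|X\|\le\rho\nu$. For any complex $\zeta'$ with $|\zeta'|\nu\le2$, Taylor's formula and the first case of (9) give

$$|f_X(\zeta')|\le\Xi(X):=C\exp\Big[\big(\tfrac12-\tfrac c4\big)|X_{\mathcal E}|^2+\Lambda\|X_{\mathcal W}\|^2\Big].$$

Cauchy's estimate yields $|f_j(X)|\le\Xi\,(\nu/2)^j$. If $|\zeta|\nu\le1$, we sum this bound over $j\ge2n$. Otherwise we sum it over $j<2n$. In both cases

$$\Big|\mathbf 1_{|\zeta|\nu\le1}f_X(\zeta)-\sum_{j<2n}f_j(X)\zeta^j\Big|\le2\,\Xi\,\nu^{2n}|\beta|^{-n}. \tag{16}$$

By Lemma 7(b), there are constants $A$ and $q>1$ for which $\mathbb E(\Xi e^{\nu^2/A})^q$ is bounded uniformly in $m$. Hence $\mathbb E[\Xi\nu^{2n}]\le CA^nn!$. This bounds both the loop coefficients and the mean of (16).

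For any constant $c'>0$, we can enlarge $A$ so that

$$|\beta|^{r/2}e^{-c'|\beta|}\le CA^nn!\,|\beta|^{-n}\qquad\text{for all }n.$$

Adding (14)–(16) now proves (7) for the truncated model.

Finally, let $m\to\infty$. The coefficients converge to $z_k$, by almost sure convergence and the uniform integrability just shown. For $\beta>0$, $\mathcal Z_m(\beta)$ converges to $Z_F(1/\beta)$, with uniform integrability supplied by (A1). The functions $\mathcal Z_m$ are locally uniformly bounded. By Vitali's theorem they converge throughout the half-plane, and (7) passes to the limit. This proves Proposition 2.

The bound on $z_k$ did not use (A4), so Theorem 1(a) is proved as well. ∎

### G. The Borel transform

*Proof of Theorem 1(c).* Let $t_0\to\infty$ in (7), which removes its last term. For $t\ge0$ and any $\epsilon>0$, define

$$B_j(t)=z_j+\frac1{2\pi i}\int_{\operatorname{Re}\beta=\epsilon}e^{\beta t}\beta^{j-1}R_{j+1}(\beta)\,d\beta .$$

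The integral converges absolutely, does not depend on $\epsilon$, and vanishes at $t=0$. The Laplace transform of $B_j$ is $\beta^{j-1}R_j(\beta)$. Comparing transforms gives $B_j'=B_{j+1}$. By (7),

$$|B_0^{(j)}(t)|\le C_\epsilon A^{j+1}(j+1)!\,e^{\epsilon t}.$$

Taylor series at the points of $[0,\infty)$ now give the analytic continuation and its bound. Since $B_0^{(j)}(0)=z_j$, we have $B_0=B$. The formula for its Laplace transform is (6). ∎

*Proof of Theorem 1(b).* Fix $0<t_1<t_0<t_*$, and put

$$I(t)=\frac1{2\pi i}\int_{\operatorname{Re}\beta=1}e^{\beta t}\beta^{-r-2}Z_F(1/\beta)\,d\beta .$$

This function is continuous, vanishes for $t\le0$, and is $O(e^t)$. Its Laplace transform is $\beta^{-r-2}Z_F(1/\beta)$. For $n\ge1$ and $t\ge0$,

$$I(t)=\sum_{k<n}\frac{z_k\,t^{k+r+1}}{(k+r+1)!}+I_n(t), \tag{17}$$

where $I_n$ is the same integral with $R_n$ in place of $Z_F$. It also vanishes for $t\le0$.

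Given $j\ge1$, take $n=j\lceil(1-t_1/t_0)^{-1}\rceil$. For $t\le t_1$, move the contour of $I_n$ to

$$\beta=n+\frac n{t_0}\log q+i\omega,\qquad q=\max(1,|\omega|/n),\qquad\omega\in\mathbb R .$$

By (7), the integrand is $O(\omega^{-2})$ between the two contours. The connecting segments have length $O(\log|\omega|)$, so the move is allowed.

On the new contour we have

$$nq\le|\beta|\le Cnq,\qquad|e^{\beta t}|\le e^{nt_1}q^{nt_1/t_0},\qquad|R_n|\le C^n|\beta|^rq^{-n}.$$

Consequently

$$|e^{\beta t}\beta^{j-r-2}R_n(\beta)|\le C^jn^{j-2}q^{-2}.$$

So $I_n$ is $j$ times continuously differentiable on $(-\infty,t_1]$, with $|I_n^{(j)}|\le C^jj!$ and $I_n^{(j)}(0)=0$. By part (a), the $j$-th derivative of the polynomial in (17) obeys the same bound on $[0,t_1]$.

Thus $I$ is real analytic on $[0,t_1]$, and $I^{(r+1)}$ has the Taylor series $B$ at zero. Integrating by parts $r+1$ times on $[0,t_1]$ gives

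$$Z_F(1/\beta)=\beta\int_0^{t_1}e^{-\beta\tau}B(\tau)\,d\tau+O(\beta^{r+2}e^{-\beta t_1})\qquad(\beta\to\infty).$$

Choosing $t_1>t$ completes the proof. ∎

### H. Summation recipe

The classical device of conformal mapping turns Theorem 1(c) into a finite formula.

1. Find the classical solution, and evaluate the diagram sums $z_0,\dots,z_n$.
2. Put $h=1/(4A)$, and form
$$c_j=\frac1{j!}\sum_{k\le j}\left[{j\atop k}\right]h^kz_k\qquad(j\le n),$$
where the brackets denote unsigned Stirling numbers of the first kind.
3. Compute
$$Z_F^{[n]}(T)=\sum_{j\le n}c_j\,\frac hT\int_0^{1-n^{-1/2}}w^j(1-w)^{h/T-1}\,dw. \tag{18}$$

**Corollary 6.** *Under the assumptions of Theorem 1(c), for every $T>0$ and $n\ge2$,*

$$|Z_F(T)-Z_F^{[n]}(T)|\le C_T\,n^{-h/(4T)},$$

*where $C_T$ depends only on $T$, the prior and $\delta,L,c$.*

*Proof.* The map $t=-h\log(1-w)$ sends the unit disc to points within distance $2h$ of $[0,\infty)$. The composition of $B$ with this map has Taylor coefficients $c_j$. It is bounded by $C|1-w|^{-1/2}$, so $|c_j|\le C$.

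Substitute this map in (6). The range $w>1-n^{-1/2}$ corresponds to $t>\frac h2\log n$. It contributes $O(n^{-h/(4T)})$, by the bound on $B$ with $\epsilon=1/(2T)$. On the remaining range, the terms with $j>n$ sum to $O(\sqrt n\,e^{-\sqrt n})$. ∎

## V. Cosmic large-scale structure via galaxy surveys

### A. Poissonian data model and Hamiltonian

Let $s$ be a centred Gaussian field with continuous samples on a compact survey region $\Omega$. Galaxies form a Poisson process with intensity $e^{b(x)s(x)}\kappa(dx)$. Here $\kappa$ is a finite measure, and the bias satisfies $|b|\le\bar b$ for some $\bar b>0$. For galaxies observed at $x_1,\dots,x_N$,

$$V_0(s)=\int e^{bs}\,d\kappa-\sum_ib(x_i)s(x_i).$$

A pixelised survey is the special case in which $\kappa$ and the galaxies sit at pixel centres. Masks are zeros of $\kappa$. The exponentially correlated signals simulated in [1] have continuous samples, so their strongly non-linear example is included.

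### B. Uncertainty-loop corrections

The Hamiltonian is strongly convex. Comparing its values at $s_\mathrm{cl}$ and at zero gives

$$\tfrac12|s_\mathrm{cl}|^2+\mu(\Omega)\le\kappa(\Omega)+\bar bN\sigma|s_\mathrm{cl}|,\qquad\mu=e^{bs_\mathrm{cl}}\kappa .$$

This bounds $\mu(\Omega)$ independently of the pixelisation. Eq. (2) becomes

$$V(s)=\int(e^{bs}-1-bs)\,d\mu .$$

On the tube of width $\pi/(2\bar b)$,

$$\operatorname{Re}V''(s)[y,y]=\int b^2e^{b\operatorname{Re}s}\cos(b\operatorname{Im}s)\,y^2\,d\mu\ge0 .$$

So $V$ is admissible together with $F=1$ or $F_x(s)=s(x)$, and $H$ is instanton-free with $c=\frac12$. Jensen's inequality gives $Z_1(1)\ge e^{-\mathbb EV(\xi)}$, which is uniformly positive. Theorem 1 and Corollary 6 yield the following result.

**Optimal map from the loop expansion.** *For every bounded bias and every data set, the posterior mean is*

$$\langle s(x)\rangle_{(s|d)}=s_\mathrm{cl}(x)+\frac{\int_0^\infty e^{-t}B_{F_x}(t)\,dt}{\int_0^\infty e^{-t}B_1(t)\,dt}, \tag{19}$$

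*where $B_F$ is the Borel transform for the observable $F$. For $n\ge n_0$, replacing both integrals by (18) changes the map by at most $Cn^{-h/4}$, uniformly in $x$. The constants $C$, $h$ and $n_0$ depend only on the prior and on upper bounds for $|b|$, $\kappa(\Omega)$ and $N$.*

The observables $s(x)s(x')$ and $e^{s(x)}$ are admissible too. They give the posterior covariance and the optimal density estimate in the same way.

### C. Expansion in the bias

The first expansion in [1] is ordered by powers of a constant bias $b$. It is summable as well, even if the instrument blurs the image and adds a background, so that convexity may fail.

Let finitely many counts $d_i$, with total $N$, have Poisson means $\int e^{bs}dR_i+n_i$. The $R_i$ are finite non-negative measures, and $n_i\ge0$. Up to a constant factor, the likelihood is $\mathcal L(bs)$, where

$$\mathcal L(s)=\exp\Big(-\sum_i\int e^s\,dR_i\Big)\prod_i\left(\frac{\int e^s\,dR_i+n_i}{R_i(\Omega)+n_i}\right)^{d_i}.$$

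On the tube of width $\pi/2$ we have $|\mathcal L(s)|\le e^{N\|s\|}$. Apply Theorem 1(c) with $V=0$, $T=b^2$, and the observables $\mathcal L$ and $F_x\mathcal L$. Their loop series are the Taylor series in $b^2$ of the evidence and of the unnormalised first moment of $bs$. Both are Borel summable to their exact values for every $b\neq0$, and

$$\langle s(x)\rangle_{(s|d)}=\frac{Z_{F_x\mathcal L}(b^2)}{b\,Z_{\mathcal L}(b^2)} .$$

## VI. $f_\mathrm{nl}$-theory and other polynomial interactions

### A. Data model

For a local response, the $f_\mathrm{nl}$-theory of [1] has the interaction

$$V_0(\phi)=\tfrac12\int\big(d-\phi-f(\phi^2-\widehat\Phi)\big)^2\,dM .$$

Here $\widehat\Phi$ is the prior variance, and the response has been absorbed into the data $d$ and the inverse noise $M$. We assume that $\phi$ has continuous samples, that $d$ is bounded, that $M$ is a finite measure, and that $f\ne0$.

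More generally, let $V_0(\phi)=\int\mathcal P(x,\phi(x))\,dM(x)$. Here $\mathcal P(x,\cdot)$ is a real polynomial of fixed even degree, with bounded coefficients and a leading coefficient bounded below by a positive constant. Then $\operatorname{Re}\mathcal P''$ is bounded below on any horizontal strip of finite width. So (A1) and (A2) hold after the shift (2), for all polynomial observables.

### B. Summability

If the global minimum is unique and non-degenerate, Theorem 1(b) applies. The loop series around the minimum then determines $Z_F(T)$ up to $O(e^{-t/T})$, for every $t<t_*$.

Suppose that this minimum is the only stationary point. The leading term of the shifted polynomial gives

$$\nabla H(s)\cdot s\ge|s|^2-C .$$

Together with the compactness argument of Sec. II C, this shows that $H$ is instanton-free. The loop series is then Borel summable to the exact result for every $T$, including the physical value $T=1$.

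### C. Comparison to quantum mechanics

Let $\mathcal P(q)$ be a polynomial of even degree at least four, whose only stationary point is a non-degenerate minimum $\mathcal P(0)=0$. Both $\mathcal P(q)$ and $q\mathcal P'(q)$ are then at least $cq^2$ for some $c>0$.

Take the periodic Ornstein–Uhlenbeck process with frequency $\mathcal P''(0)^{1/2}$ as the prior. The action

$$\int_0^\ell\big(\tfrac12\dot q^2+\mathcal P(q)\big)\,d\tau$$

is then admissible and instanton-free, even if $\mathcal P$ is not convex. For each finite period $\ell$, the semiclassical series of its path integral is therefore Borel summable to the exact value for all $\hbar=T>0$. This proves the single-saddle criterion of [15] for these potentials at finite period.

## VII. Summary and outlook

For admissible interactions on a Gaussian Banach space, we proved that all loop orders are finite and that the Borel transform is regular below the first real instanton. For instanton-free Hamiltonians, the diagrams reproduce the path integral at every coupling. This answers both questions of Sec. I A for the log-normal model with a continuous signal and a finite survey.

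Four limitations remain.

* We assume continuous samples, which is stronger than the bounded variance discussed in [1]. Log-correlated signals, which lead to Liouville theory, are not covered.
* The bounds are uniform in the resolution, but not in the survey volume or the number of galaxies.
* Numerator and denominator are summed separately. We do not claim that the series of connected diagrams for their ratio is Borel summable at every coupling.
* The exponent in Corollary 6 can be very small. The recipe establishes convergence, and we make no claim that it competes with sampling in practice.

## Appendix: Gaussian estimates

We use the Gaussian isoperimetric inequality [17, 18] in the following form. Let $\xi$ be standard normal in a Euclidean space, and let a Borel set $K$ have probability at least $\frac12$. Then

$$\mathbb P\big(\operatorname{dist}(\xi,K)>t\big)\le\mathbb P(\mathcal N>t)\qquad(t\ge0),$$

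where $\mathcal N$ is a standard normal variable.

**Lemma 7.** *Let $\xi$ be standard normal in a finite-dimensional subspace $\mathcal W\subset\mathcal H$, with $\mathbb E\|\xi\|\le\tau/2$. Put $Q_R=\{w\in\mathcal W:\|w\|\le R\}$ and*

$$J(R)=\mathbb E\Big[\mathbf 1_{\xi\notin Q_R}\,e^{\operatorname{dist}(\xi,Q_R)^2/2}\Big].$$

*(a) $\|w\|\le\tau|w|$ for all $w\in\mathcal W$.*

*(b) $\mathbb E\exp(\|\xi\|^2/8\tau^2)$ is bounded by an absolute constant.*

*(c) $J(R)\le e^{-R^2/8\tau^2}$ for $R\ge2\tau$.*

*(d) If $\mathcal W=\operatorname{span}(e_{r+1},\dots,e_m)$, then for every $R_0>0$, $J(R)$ is bounded uniformly in $m$ and $R\ge R_0$.*

*Proof.* Let $|w|=1$. Conditioning on $\xi\cdot w$ gives $\mathbb E\|\xi\|\ge\sqrt{2/\pi}\,\|w\|$. This proves (a).

By Markov's inequality, $Q_\tau$ has probability at least $\frac12$. By (a), $Q_R$ contains all points within distance $\alpha=R/\tau-1$ of $Q_\tau$, if $R\ge\tau$. Isoperimetry therefore gives

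$$\mathbb P\big(\operatorname{dist}(\xi,Q_R)>t\big)\le\mathbb P(\mathcal N>\alpha+t)\qquad(t\ge0).$$

At $t=0$, this shows that $\|\xi\|$ is stochastically smaller than $\tau(1+\mathcal N_+)$, which proves (b). For $R\ge2\tau$ we have $\alpha\ge R/(2\tau)\ge1$, and

$$J(R)\le\frac1{\sqrt{2\pi}}\int_0^\infty e^{t^2/2-(\alpha+t)^2/2}\,dt=\frac{e^{-\alpha^2/2}}{\sqrt{2\pi}\,\alpha}.$$

This proves (c).

For (d), note that $J$ is non-increasing, so it suffices to take $R=R_0$. By (1), choose $r'\ge r$ with $2\varepsilon_{r'}\le R/4$. Split $\mathcal W=\mathcal W_1\oplus\mathcal W_2$ at the index $r'$. Then

$$\operatorname{dist}(\xi,Q_R)^2\le\big(|\xi_1|-R/2\sigma\big)_+^2+\operatorname{dist}\big(\xi_2,Q_{R/2}\cap\mathcal W_2\big)^2 ,$$

and the two terms are independent. The exponential of half the first term has a bounded mean, because $\dim\mathcal W_1\le r'$. For the second term the corresponding mean is at most $2$, by (c) with $\tau=R/4$. ∎
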